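\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\ind}{\mathbf 1}

\title{A Short Proof of the Delay Bound for Window-Limited CUSUM with Variational Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the worst-case detection delay of a window-limited CUSUM procedure that fits a generalized linear model by solving a variational inequality (VI). Lee and Xie bounded this delay explicitly, using a restart lemma, an auxiliary first-passage time, two Wald-type relations for dependent sums, and an overshoot estimate. We give a shorter, self-contained proof of their bound, with the same assumptions and constants. We cap each increment, in the analysis only, and track how far it falls short of the oracle information rate. One pathwise inequality and one comparison of nested events then bound the delay at every change time. The argument also shows that first-order asymptotic optimality requires no second moment and holds for warm-started solvers that meet a prescribed tolerance.
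\end{abstract}

\section{Introduction}\label{sec:intro}

Bounding the time needed to detect a change is a central task in sequential analysis. For Page's CUSUM \citep{page1954} with known distributions, the post-change increments are independent, and the task reduces to a first-passage problem for a random walk. When the post-change parameter is unknown, window-limited CUSUM (WLCUSUM) \citep{xie2023} scores each observation with a fit to the previous $w$ observations. Neighboring windows overlap, so the increments become dependent.

Lee and Xie \citep{lee2026} studied this procedure for generalized linear models (GLMs), with the fit supplied by variational-inequality (VI) estimation \citep{juditsky2019}. Their main theorem \citep[Theorem~3]{lee2026} is a finite-window bound on Lorden's worst-case delay \citep{lorden1971}, and it yields first-order optimality. Its proof follows the plan of Xie, Moustakides, and Xie \citep{xie2023}: move the change to time zero, replace the CUSUM statistic by an unreflected sum, apply a Wald identity for dependent variables (cf.\ \citep{janson1983}), and control the overshoot by second moments.

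Related analyses use similar tools. Liang and Veeravalli \citep[Lemmas~IV.2--IV.5]{liang2023} follow the same plan for density estimates. Veeravalli, Fellouris, and Moustakides \citep[Prop.~1]{veeravalli2024} bound a first-passage time through first and second moments conditioned on the past before the window; see also \citep{xie2026}. Halme, Poor, and Koivunen \citep{halme2026} control the overshoot by a mean-residual-life assumption. Block arguments \citep{lai1998,huang2026} avoid overshoots, but lead to asymptotic statements and not to the explicit bound considered here.

In this work, we prove the bound of Lee and Xie directly. Cap each increment at a level $c$, and call the difference between the oracle information $I$ and the capped increment its \emph{shortfall}. The capped increments up to the alarm add up to at most $b+c$, where $b$ is the threshold, so a long delay forces a large total shortfall. Each shortfall has nonnegative conditional mean. Its expected contribution can therefore only grow if we count it whenever the detector was still running $w$ steps earlier, and that earlier event is independent of it. This bounds the delay for every cap that leaves a positive mean increment. One choice of $c$ gives the stated constants.

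Capping increments is the classical device in the proof of the elementary renewal theorem \citep[Sec.~3.3]{ross1996}. The two properties of the increments that we use also appear in \citep{lee2026}, and the conditional form of our hypothesis follows \citep{veeravalli2024}. Our contribution is to combine them in a single estimate, Lemma~\ref{lem:cap}, for the CUSUM stopping time itself. We also prove the supporting false-alarm and estimation bounds, by standard arguments for which we claim no novelty. The only result we quote is Lorden's minimax lower bound, which plays no part in the delay theorem.

\section{Setup}\label{sec:setup}

We use the model and notation of \citep{lee2026}. The pairs $Z_t=(X_t,Y_t)$, $t\ge1$, are independent, and every $X_t\in\R^d$ has law $Q$. Given $X$, the response has a density $p_\theta(\cdot\mid X)$ from a known family with
\[
    \E_\theta[Y\mid X]=h(X^\top\theta),
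\]
where the inverse link $h$ is continuous and nondecreasing. The parameter equals a known $\theta_\infty$ up to time $\nu\ge0$ and an unknown $\theta_0$ afterwards. The latter lies in a known compact convex set $\Theta\subset\R^d$.

Write $\P_\nu$ and $\E_\nu$ for the resulting law and expectation, with $\nu=\infty$ meaning that no change occurs. Put $\Fc_t=\sigma(Z_1,\ldots,Z_t)$, $x^+=\max\{x,0\}$, and $x\wedge y=\min\{x,y\}$. A stopping time $T$ is judged by its average run length $\E_\infty T$ and its worst-case delay
\[
    \Dc(T)=\sup_{\nu\ge0}\operatorname*{ess\,sup}\E_\nu[(T-\nu)^+\mid\Fc_\nu].
\]

\section{Window-limited CUSUM based on VI estimation}\label{sec:procedure}

Fix a window length $w\ge1$ and a threshold $b>0$. For $t>w$, let
\[
    F_{t,w}(\theta)=\frac1w\sum_{i=t-w}^{t-1}X_i\{h(X_i^\top\theta)-Y_i\}.
\]
The estimate $\widehat\theta_{t-1}\in\Theta$ is predictable, that is, $\Fc_{t-1}$-measurable. It solves the VI up to an error $\epsilon_{t,w}\ge0$:
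\begin{equation}\label{eq:VI}
    \langle F_{t,w}(\widehat\theta_{t-1}),\theta-\widehat\theta_{t-1}\rangle
    \ge-\epsilon_{t,w}\|\theta-\widehat\theta_{t-1}\|,\quad\theta\in\Theta.
\end{equation}
The VI-WLCUSUM procedure of \citep{lee2026} is defined by $S_w=0$ and
\begin{equation}\label{eq:detector}
    \ell_t=\log\frac{p_{\widehat\theta_{t-1}}(Y_t\mid X_t)}{p_{\theta_\infty}(Y_t\mid X_t)},\qquad
    S_t=S_{t-1}^++\ell_t,\qquad
    T_b=\inf\{t>w:S_t\ge b\}.
\end{equation}
We analyze this procedure without modification.

\section{Theoretical Guarantees}\label{sec:theory}

We state the assumptions, then the false-alarm and estimation bounds, and then the delay bound. Assumptions~\ref{ass:model}--\ref{ass:moment} and Theorems~\ref{thm:arl}--\ref{thm:delay} are those of \citep{lee2026}, with the same numbering. Appendix~\ref{app:proof} contains the proofs.

\begin{assumption}[Model and likelihood]\label{ass:model}
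The fitted densities are measurable and, for $Q$-almost every $X$, share the support of $p_{\theta_\infty}(\cdot\mid X)$. With
\[
    K(\theta_0,\theta)=\E_QD_{\mathrm{KL}}\{p_{\theta_0}(\cdot\mid X)\,\|\,p_\theta(\cdot\mid X)\},
\]
the oracle information $I=K(\theta_0,\theta_\infty)$ is positive and finite.
\end{assumption}

\begin{assumption}[Fixed-window estimation]\label{ass:window}
There is a deterministic measurable map $g_w$ such that $\widehat\theta_{t-1}=g_w(Z_{t-w},\ldots,Z_{t-1})$ for all $t>w$.
\end{assumption}
\noindent Thus $\ell_t$ is a fixed function of $Z_{t-w},\ldots,Z_t$. Under $\P_\nu$ with $t>\nu+w$, it is independent of $\Fc_{t-w-1}$, and its law depends on neither $t$ nor $\nu$. For the first window, write $F_w=F_{w+1,w}$ and $\epsilon_w=\epsilon_{w+1,w}$.

\begin{assumption}[VI accuracy and information loss]\label{ass:vi}
Under $\P_0$, the first window has the following properties.
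\begin{enumerate}
\item[(i)] The diameter of $\Theta$ is $D$, and $\Gamma=\E_0[(Y-h(X^\top\theta_0))^2XX^\top]$ has finite trace.
\item[(ii)] There are a constant $m>0$ and an event $G_w$, with $\P_0(G_w^c)\le\pi_w\le1$, on which
\[
    \langle F_w(\theta)-F_w(\theta_0),\theta-\theta_0\rangle\ge m\|\theta-\theta_0\|^2,\quad\theta\in\Theta.
\]
\item[(iii)] The fit $\widehat\theta_w$ satisfies~\eqref{eq:VI}, and $e_w=(\E_0\epsilon_w^2)^{1/2}$ is finite.
\item[(iv)] There is a finite $C_K\ge0$ with $K(\theta_0,\theta)\le C_K\|\theta-\theta_0\|^2$ for all $\theta\in\Theta$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Predictive moment]\label{ass:moment}
For $t>w$, $\E_0\ell_t^2\le M_{2,w}<\infty$.
\end{assumption}
\noindent The results are expressed through
\[
    \Ec_w=\frac{(\sqrt{\operatorname{tr}\Gamma/w}+e_w)^2}{m^2}+D^2\pi_w,\qquad
    \underline I_w=I-C_K\Ec_w.
\]

\begin{theorem}[False-alarm guarantee]\label{thm:arl}
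If Assumption~\ref{ass:model} holds, then $\E_\infty T_b\ge w+e^b$ for every predictable choice of fitted densities.
\end{theorem}

\begin{theorem}[VI error and effective information]\label{thm:risk}
If Assumptions~\ref{ass:model}--\ref{ass:vi} hold, then for $t>w$,
\[
    \E_0\|\widehat\theta_w-\theta_0\|^2\le\Ec_w,\qquad
    I_w:=\E_0\ell_t=I-\E_0K(\theta_0,\widehat\theta_w)\ge\underline I_w.
\]
\end{theorem}

The VI enters the delay theorem only through $I_w\ge\underline I_w$. All of the stopping-time analysis is in the next lemma, which allows any predictable estimator.

\begin{lemma}[Delay from capped increments]\label{lem:cap}
Let Assumption~\ref{ass:model} hold, let the estimates be predictable, and let $c,\mu>0$. If
\begin{equation}\label{eq:cap-hyp}
    \E_\nu[\ell_t\wedge c\mid\Fc_{t-w-1}]\ge\mu\quad\text{a.s.\ for all }\nu\ge0\text{ and }t>\nu+w,
\end{equation}
then
\begin{equation}\label{eq:cap}
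    \Dc(T_b)\le\frac{b+wI+c}{\mu}.
\end{equation}
\end{lemma}

In~\eqref{eq:cap}, $b$ is the distance to the threshold, $wI$ is the information forgone while the window fills, and $c$ pays for the last step. Under Assumption~\ref{ass:window}, condition~\eqref{eq:cap-hyp} is just $\E_0[\ell_t\wedge c]\ge\mu$. Capping lowers the mean by at most $M_{2,w}/(4c)$, and a suitable $c$ gives the main theorem.

\begin{theorem}[Worst-case detection delay]\label{thm:delay}
If Assumptions~\ref{ass:model}--\ref{ass:moment} hold and $\underline I_w>0$, then
\begin{equation}\label{eq:delay}
    \Dc(T_b)\le\frac{b+wI}{\underline I_w}+\frac{M_{2,w}}{\underline I_w^2}
    +\sqrt{\frac{M_{2,w}(b+wI)}{\underline I_w^3}}.
\end{equation}
\end{theorem}

The second moment serves only to quantify the cost of capping. That cost vanishes as $c\to\infty$, uniformly over estimators, as soon as $I<\infty$. We therefore obtain \citep[Corollary~1]{lee2026} without Assumption~\ref{ass:moment} and without the condition $\sup_wM_{2,w}<\infty$.

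\begin{corollary}[First-order minimax optimality]\label{cor:opt}
Fix the model and $\theta_0$, and let $\gamma\to\infty$. Let Assumptions~\ref{ass:model}--\ref{ass:vi} hold for windows $w=w_\gamma$, with $m$, $D$, $C_K$, and $\Gamma$ fixed, and let
\[
    e_w\to0,\qquad\pi_w\to0,\qquad w\to\infty,\qquad w=o(\log\gamma).
\]
Then the threshold $b=\log\gamma$ gives $\E_\infty T_b\ge\gamma$ and
\[
    \Dc(T_b)\sim\frac{\log\gamma}{I}\sim\inf\{\Dc(T):\E_\infty T\ge\gamma\}.
\]
\end{corollary}

The two examples below are first-order optimal but fall outside the assumptions of \citep{lee2026}. Neither is needed for the results above.

\subsection{Heavy-tailed example}

Let $d=1$ and $Y=X\theta+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$, and $X$ has density $3x^{-4}$ on $[1,\infty)$. Take $\theta_\infty=0$, $\Theta=[1,2]$, and $\theta_0=3/2$. The least-squares estimate projected onto $\Theta$ solves~\eqref{eq:VI} exactly. Since $X\ge1$ and $\E_QX^2=3$, Assumptions~\ref{ass:model}--\ref{ass:vi} hold with
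\[
    m=D=1,\qquad\Gamma=3,\qquad C_K=3/2,\qquad e_w=\pi_w=0.
\]
Hence Corollary~\ref{cor:opt} applies. However,
\[
    \E_0[\ell_t\mid\Fc_{t-1},X_t]=\tfrac12\widehat\theta_{t-1}(3-\widehat\theta_{t-1})X_t^2\ge X_t^2,
\]
so $\E_0\ell_t^2\ge\E_QX^4=\infty$ and Assumption~\ref{ass:moment} fails for every $w$.

\subsection{Warm-start example}

Lee and Xie ask for delay guarantees under warm starts, which can violate Assumption~\ref{ass:window}. Keep Assumptions~\ref{ass:model} and~\ref{ass:vi}(i), (ii), (iv), taking $G_w$ to be the event that the inequality in (ii) holds. Allow any predictable estimates that satisfy~\eqref{eq:VI} with $\epsilon_{t,w}\le e_w$ for a deterministic tolerance $e_w$.

The pathwise error bound~\eqref{eq:error} then holds on every window with $e_w$ in place of $\epsilon_w$, and its right side depends on that window alone. For $t>\nu+w$, it follows that
\[
    \E_\nu[K(\theta_0,\widehat\theta_{t-1})\mid\Fc_{t-w-1}]\le C_K\Ec_w.
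\]
Apart from predictability, this is the only property of the estimator used to prove Corollary~\ref{cor:opt}. The corollary and the finite-window bound~\eqref{eq:moment-free} therefore hold for these estimates.

\section{Comparison with the earlier proof}\label{sec:comparison}

Table~\ref{tab:comparison} lists the steps in the proof of \citep[Theorem~3]{lee2026}. The restart lemma, the auxiliary stopping time, the stopped sum of squares, and the overshoot estimate all disappear. The Wald identity and its correction term rest on independence from $\Fc_{t-w-1}$ and on $\E_0[\ell_t\mid\Fc_{t-1}]\le I$. We use the same two facts, but in one termwise inequality and without continuing the sum past the alarm. The closing algebra is of similar length in the two proofs.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of Theorem~\ref{thm:delay}.}
\label{tab:comparison}
\begin{tabular}{@{}ll@{}}
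\toprule
Proof in \citep{lee2026} & Present proof\\
\midrule
Reduction to $\nu=0$, quoted from \citep[Lemma~4]{xie2023} & Not needed\\
Unreflected sum and its first-passage time & Not needed\\
Wald identity, and correction for $w$ extra terms & Inequality~\eqref{eq:key}\\
Wald-type bound for squared increments & Not needed\\
Overshoot estimate by Cauchy--Schwarz & Last term is at most $c$\\
Quadratic inequality for the mean passage time & Choice of $c$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We derived the delay bound of Lee and Xie from one inequality for capped increments. That inequality requires neither stationary increments nor second moments, so it also gives first-order optimality for heavy-tailed scores and for warm starts with a controlled tolerance.

The estimation bound still requires empirical curvature. Short windows in high dimension, and warm starts with a fixed iteration budget and no accuracy guarantee, are not covered.

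\appendix

\section{Proofs}\label{app:proof}

We first record the conditional mean of an increment. Under $\P_\nu$ with $t>\max\{\nu,w\}$, write $\ell_t=L_t-\Delta_t$, where
\[
    L_t=\log\frac{p_{\theta_0}(Y_t\mid X_t)}{p_{\theta_\infty}(Y_t\mid X_t)},\qquad
    \Delta_t=\log\frac{p_{\theta_0}(Y_t\mid X_t)}{p_{\widehat\theta_{t-1}}(Y_t\mid X_t)}.
\]
Given $\Fc_{t-1}$, the estimate is fixed and $Z_t$ has the post-change law. Hence $e^{-L_t}$ and $e^{-\Delta_t}$ have conditional mean at most one, so $L_t$ and $\Delta_t$ have integrable negative parts. By definition, their conditional means are $I<\infty$ and $K(\theta_0,\widehat\theta_{t-1})\ge0$. Thus
\begin{equation}\label{eq:kl}
    \E_\nu[\ell_t\mid\Fc_{t-1}]=I-K(\theta_0,\widehat\theta_{t-1})\le I.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:arl}]
We apply the usual martingale argument \citep{xie2023,shin2022} directly to $e^{S_t}$. Put $W_w=0$ and $W_t=e^{S_t}$ for $t>w$. Then
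\[
    W_t=\max\{W_{t-1},1\}\,e^{\ell_t}\le(W_{t-1}+1)e^{\ell_t},
\]
and $\E_\infty[e^{\ell_t}\mid\Fc_{t-1}]=1$ because the fitted density integrates to one. So $W_t-(t-w)$ is a supermartingale starting at zero. Stopping it at $T_b\wedge N$, for $N>w$, gives
\[
    e^b\,\P_\infty(T_b\le N)\le\E_\infty W_{T_b\wedge N}\le\E_\infty T_b-w.
\]
We may assume $\E_\infty T_b<\infty$, and then the left side tends to $e^b$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
This is the strong-monotonicity argument of \citep{juditsky2019,lee2026}. Let $u=\widehat\theta_w-\theta_0$. On $G_w$, Assumption~\ref{ass:vi}(ii) and~\eqref{eq:VI} at $\theta=\theta_0$ give
\[
    m\|u\|^2\le\langle F_w(\widehat\theta_w)-F_w(\theta_0),u\rangle\le(\epsilon_w+\|F_w(\theta_0)\|)\,\|u\|.
\]
Since $\|u\|\le D$ always,
\begin{equation}\label{eq:error}
    \|u\|^2\le m^{-2}(\epsilon_w+\|F_w(\theta_0)\|)^2+D^2\ind_{G_w^c}.
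\end{equation}
The vector $F_w(\theta_0)$ averages $w$ independent centered vectors with covariance $\Gamma$, so $\E_0\|F_w(\theta_0)\|^2=\operatorname{tr}\Gamma/w$. Minkowski's inequality now gives $\E_0\|u\|^2\le\Ec_w$. For the second claim, take expectations in~\eqref{eq:kl}, note that $\widehat\theta_{t-1}$ has the law of $\widehat\theta_w$, and apply Assumption~\ref{ass:vi}(iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
Fix integers $\nu\ge0$ and $N>w$, and let $\P,\E$ denote $\P_\nu,\E_\nu$ conditional on $\Fc_\nu$. Define
\[
    \tau=(T_b-\nu)^+\wedge N,\qquad r_k=I-(\ell_{\nu+k}\wedge c),\quad k>w.
\]
Then $\{\tau\ge j\}\in\Fc_{\nu+j-1}$ for $j\ge1$. By~\eqref{eq:cap-hyp} and~\eqref{eq:kl}, each shortfall $r_k$ is integrable and $\mu\le I$.

The sum $\sum_{k=w+1}^{\tau}(\ell_{\nu+k}\wedge c)$ is at most $b+c$. Indeed, if it is nonempty, its last term is at most $c$, and since $\ell_t\le S_t^+-S_{t-1}^+$, the other terms add up to at most $S_{\nu+\tau-1}^+<b$. Therefore, on every path,
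\begin{equation}\label{eq:path}
    I(\tau-w)\le b+c+\sum_{k=w+1}^Nr_k\ind_{\{\tau\ge k\}}.
\end{equation}
For each $k>w$,
\begin{equation}\label{eq:key}
    \E[r_k\ind_{\{\tau\ge k\}}]\le\E[r_k\ind_{\{\tau\ge k-w\}}]\le(I-\mu)\,\P(\tau\ge k-w).
\end{equation}
The first inequality holds because the two events are nested and lie in $\Fc_{\nu+k-1}$, given which $r_k$ has nonnegative mean by~\eqref{eq:kl}. The second follows from~\eqref{eq:cap-hyp}, because $\{\tau\ge k-w\}\in\Fc_{\nu+k-w-1}$.

The probabilities in~\eqref{eq:key} sum to at most $\E\tau$. Taking expectations in~\eqref{eq:path} thus gives
\[
    I(\E\tau-w)\le b+c+(I-\mu)\E\tau,
\]
that is, $\mu\E\tau\le b+wI+c$. Letting $N\to\infty$ proves~\eqref{eq:cap} by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Put $B=b+wI$ and $v=M_{2,w}/\underline I_w$, which is positive because $M_{2,w}\ge I_w^2>0$. Choose $2c=v+\sqrt{vB}$. Then the right side of~\eqref{eq:delay} equals $(B+2c)/\underline I_w$, and
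\[
    4c^2=2cv+2c\sqrt{vB}\ge v(2c+B).
\]
Every real $x$ satisfies $x\wedge c\ge x-x^2/(4c)$, since $x^2\ge0$ and $(x-2c)^2\ge0$. Theorem~\ref{thm:risk} and Assumption~\ref{ass:moment} therefore give
\[
    \E_0[\ell_t\wedge c]\ge\underline I_w\Bigl(1-\frac{v}{4c}\Bigr)\ge\underline I_w\,\frac{B+c}{B+2c}=:\mu>0.
\]
By Assumption~\ref{ass:window}, this is condition~\eqref{eq:cap-hyp}. Lemma~\ref{lem:cap} yields $\Dc(T_b)\le(B+c)/\mu=(B+2c)/\underline I_w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
Let $t>\nu+w$. Since $x^+\le e^x$,
\[
    \ell_t-(\ell_t\wedge c)=(L_t-\Delta_t-c)^+\le(L_t-c/2)^++e^{-c/2}e^{-\Delta_t}.
\]
Under $\P_\nu$, the mean of the right side given $\Fc_{t-1}$ is at most
\[
    \rho(c)=\E_0(L_t-c/2)^++e^{-c/2}.
\]
This function does not depend on $t$, $w$, or the estimator, and $\rho(c)\to0$ as $c\to\infty$ because $L_t$ is integrable. Theorem~\ref{thm:risk} and Assumption~\ref{ass:window} give $\E_\nu[K(\theta_0,\widehat\theta_{t-1})\mid\Fc_{t-w-1}]\le C_K\Ec_w$. By~\eqref{eq:kl}, condition~\eqref{eq:cap-hyp} then holds with $\mu=\underline I_w-\rho(c)$. Whenever this number is positive, Lemma~\ref{lem:cap} gives
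\begin{equation}\label{eq:moment-free}
    \Dc(T_b)\le\frac{b+wI+c}{\underline I_w-\rho(c)}.
\end{equation}
Take $b=\log\gamma$ and $c=\sqrt b$. As $\Ec_w\to0$ and $w=o(b)$, the right side is $(b/I)\{1+o(1)\}$.

Theorem~\ref{thm:arl} gives $\E_\infty T_b\ge\gamma$. Finally, Lorden's theorem \citep[Theorem~3]{lorden1971} states that, for independent observations with one fixed law before the change and another after it,
\[
    \inf\{\Dc(T):\E_\infty T\ge\gamma\}\sim\frac{\log\gamma}{I},
\]
where $I\in(0,\infty)$ is the KL divergence of the post-change law from the pre-change law. Because $Q$ does not change, this divergence for the pairs $Z_t$ is the $I$ of Assumption~\ref{ass:model}. The upper and lower bounds match.
\end{proof}

\end{document}
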